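# A Short Proof of the Seven-Element Realizability Theorem of Wang, Chen, Li, and Chen for Biquadratic Impedances with Double Poles and Zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Chen, Li, and Chen determined when the impedance $k(s+z)^2/(s+p)^2$, with $k,z,p>0$ and $p\ne z$, is realizable by connecting a three-element and a four-element series-parallel network in series or in parallel. This note proves their theorem from textbook facts. One linear inequality handles all realizations in which no additional pole cancels between the two subnetworks. One table of partial fractions handles the rest.

*Keywords:* Passive network synthesis, biquadratic impedances, series-parallel networks, partial fractions.

## I. Introduction

This note concerns the impedance
$$Z(s)=k\frac{(s+z)^2}{(s+p)^2},\qquad k,z,p>0,\quad p\ne z. \tag{I.1}$$
A series or parallel connection of a three-element and a four-element series-parallel $RLC$ network will be called a *$(3,4)$-network*. The main theorem of [1] decides when (I.1) is realizable as such a network. Its proof, detailed in the supplement [2], treats three, four, and five reactive elements separately. It compares coefficients for each pair of configurations, computes several resultants, and relies on the classifications in [3] and [4]. The related papers [5] and [6] concern networks with at most three reactive elements, whereas the decisive realizations here have four or five.

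The theorem, the realizing configurations, and the list in Lemma V.1 come from [1], [2]. The alternatives in Lemma V.2 are the regularity conditions of Jiang and Smith [4], specialized as in [2, Section V]. All of these are proved afresh below.

The simplification has two sources. First, the regularity conditions imply a linear inequality, which can be added over the two subnetworks. Second, when an additional pole cancels, its position and the configuration determine the impedance of the four-element subnetwork completely. Rough estimates then leave a single configuration for that subnetwork, and only this one is solved exactly.

## II. Preliminaries on Series-Parallel Networks

The symbols $+$ and $\parallel$ denote series and parallel connection. *The axis* means the imaginary axis together with $\infty$. A network without resistors is *lossless*. Any resistor can be split in two, so a subnetwork that contains one may be padded to the required number of elements.

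Impedances and admittances are positive real, and the following facts are standard [7].

**F1.** The degree of an impedance is at most the number of reactive elements.

**F2.** Poles on the axis cannot cancel in a sum of positive-real functions, and a lossless impedance has both a pole and a zero on the axis. Hence, if a series connection has no pole on the axis, neither part has one, and each part contains a resistor. Dually, each part of a parallel connection with no zero on the axis contains a resistor.

**F3.** If a network has a single resistor $R$, its impedance at $s=0$ and at $s=\infty$ lies in $\{0,R,\infty\}$.

**F4.** A positive-real function $(a_2s^2+a_1s+a_0)/(b_2s^2+b_1s+b_0)$ with nonnegative coefficients satisfies $(\sqrt{a_2b_0}-\sqrt{a_0b_2})^2\le a_1b_1$ (see also [8]).

**F5.** A function $(as+b)/(s+q)$ of degree one, with $a,b\ge0$ and $q>0$, is realizable as $R+(R'\parallel L)$ or $R+(R'\parallel C)$. The series resistor is absent if $ab=0$.

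## III. Duality, Frequency Inversion, and Normalization

Network duality replaces $Z$ by $1/Z$ and interchanges series and parallel connections. Frequency inversion replaces $Z(s)$ by $Z(1/s)$ and interchanges inductors and capacitors. These operations, like the scaling of frequency and impedance, preserve the numbers of resistive and reactive elements and the ratio
$$\rho=\max\{p/z,\ z/p\}>1.$$
It therefore suffices to study series connections, with $Z$ scaled to
$$Z=(t+w)^2,\qquad w=\frac{s}{s+1},\qquad t=\frac{z}{p-z}. \tag{III.1}$$
Here $t=1/(\rho-1)$ or $t=-1-1/(\rho-1)$. Frequency inversion sends $w$ to $1-w$ and interchanges these two values of $t$.

## IV. Realizability as a $(3,4)$-Network

Define
$$\begin{aligned}
\Phi_0(x)&=x^4-6x^3+6x^2-14x+5,\\
\Phi_1(x)&=x^4-10x^3+31x^2-40x+16,\\
\Phi_2(x)&=2x^{10}-28x^9+161x^8-524x^7+1064x^6-1372x^5\\
&\qquad+1066x^4-476x^3+118x^2-16x+1.
\end{aligned}$$
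Section VII shows that $\Phi_0$ has exactly one root $\rho_0\approx5.334$ in $(1,\infty)$. It also shows that $\Phi_1$ and $\Phi_2$ each have exactly one root in $(4,\infty)$, namely $\rho_1\approx5.714$ and $\rho_2\approx5.394$.

**Theorem IV.1.** *The impedance (I.1) is realizable as a $(3,4)$-network if and only if*
$$\rho\le\rho_0,\qquad\text{or}\qquad\rho=\rho_1,\qquad\text{or}\qquad\rho=\rho_2 .$$
*The least number of reactive elements in such a network is four if $2+\sqrt5\le\rho\le\rho_0$, and five if $\rho\in\{\rho_1,\rho_2\}$. If $\rho\le3$ or $\rho=\rho_0$, then a series-parallel realization with at most six elements exists.*

In [2], $Z$ is assumed to have no series-parallel realization with fewer than seven elements. Under that assumption, the first condition becomes $\rho>3$ and $\Phi_0(\rho)<0$. Up to interchanging $p$ and $z$, the three conditions are then those of [2, Lemmas VIII.7, IX.3, and IX.5]. The proof below does not need the assumption.

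## V. Two Basic Lemmas

**Lemma V.1.** *Let a series-parallel network $N$ have one resistor and $n$ reactive elements, and let its impedance have degree $n$ and no pole on the axis.*

1. *If $n=2$, then $N$ is $R\parallel L\parallel C$, $L\parallel(R+C)$, $R\parallel(L+C)$, or $C\parallel(R+L)$.*
2. *If $n=3$, then $N$ or its frequency inverse is equivalent to $L_0\parallel M$, where $L_0$ is an inductor and $M$ is one of*

   (a) $C\parallel(R+C')$, (b) $C\parallel(R+L)$, (c) $R\parallel(L+C)$, (d) $C+(R\parallel L)$, (e) $R+(L\parallel C)$.

*Proof.* By F2, $N=X\parallel N'$, where $X$ is lossless and $N'$ is the resistor or a series connection. The degree of each subnetwork must equal its number of reactive elements. Part 1 follows, since $L\parallel(R+L')$ and $C\parallel(R+C')$ have a pole on the axis.

Let $n=3$. If $X$ has three elements, then the Foster expansion [7] of its admittance makes it equivalent, up to frequency inversion, to $L_0\parallel(L+C)$. This gives (c).

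If $X$ has two elements, then $N'$ is $R+C$ or $R+L$ and has a pole at $0$ or $\infty$. Hence $X$ is not a series pair, which gives (a) or (b).

If $X$ has one element, one may take $X=L_0$. Then $N'$ is finite at $\infty$, so it is (d), (e), or $C+(R\parallel C')$. The last has admittance $as+bs/(s+c)$ with $a,b,c>0$, and is thus equivalent to (a). ∎

**Lemma V.2.** *Let $H=(\alpha s^2+\beta s+\gamma)/(s+1)^2$ be the impedance of a series-parallel network with at most four elements. Then*
$$|\alpha-\gamma|\le2\beta, \tag{V.1}$$
*and the inequality is strict if $\deg H\le1$. More precisely, if $\alpha>\gamma$, then*
$$\alpha+3\gamma\le2\beta\qquad\text{or}\qquad(\alpha-\beta)^2\le\alpha\gamma. \tag{V.2}$$

*Proof.* Positive realness gives $\alpha,\beta,\gamma\ge0$. If $\deg H\le1$, then $\beta=\alpha+\gamma>0$ and all the assertions hold. The case $\alpha=\gamma$ is trivial, and frequency inversion interchanges $\alpha$ and $\gamma$. So let $\deg H=2$ and $\alpha>\gamma$. It suffices to prove (V.2), because its second alternative gives $\beta\ge\alpha-\sqrt{\alpha\gamma}\ge(\alpha-\gamma)/2$.

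By F4, $(\sqrt\alpha-\sqrt\gamma)^2\le2\beta$. This settles the case $\gamma=0$ and shows that $\beta>0$. Let $\gamma>0$. By F1 and F3, there are two reactive elements and two resistors. Since $H$ has no pole or zero on the axis, F2 shows that the network is a series or parallel connection of two parts with one resistor each.

*Series connection.* One part has the double pole, so the other is a single resistor. Its value is $\gamma$ by F3. Applying F4 to $H-\gamma$ gives $\alpha-\gamma\le2(\beta-2\gamma)$, which is the first alternative.

*Parallel connection in which one part is a single resistor.* Its value is $\alpha$ by F3. Applying F4 to
$$\frac1H-\frac1\alpha=\frac{(2\alpha-\beta)s+\alpha-\gamma}{\alpha(\alpha s^2+\beta s+\gamma)}$$
gives $\alpha(\alpha-\gamma)\le(2\alpha-\beta)\beta$, which is the second alternative.

*Parallel connection of two pairs.* Since $H$ is finite and nonzero at $0$ and $\infty$, the network is $(R+L)\parallel(R'+C)$ with $R=\gamma$ and $R'=\alpha$. Thus
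$$H=\frac{(Ls+\gamma)(\alpha s+1/C)}{Ls^2+(\alpha+\gamma)s+1/C},$$
so $1/C=L=(\alpha+\gamma)/2\le\alpha$. Then $\beta=L+\alpha\gamma/L\ge L+\gamma$, which is the first alternative. ∎

## VI. Lemmas on Realizations with a Cancelled Pole

Let (III.1) be realized by a three-element series-parallel network $N_1$ in series with a four-element one $N_2$. Denote their impedances by $Z_1$ and $Z_2$. By F1 and F2, neither has a pole on the axis, $\deg Z_1\le2$, and $\deg Z_2\le3$.

**Lemma VI.1.** *Suppose that $Z_1$ has a pole other than $-1$. Then $\deg Z_2=3$ and, after a frequency inversion if necessary,*
$$Z_2=w^2+ew+\frac{fs}{s+q}, \tag{VI.1}$$
*where $e$, $g:=Z_2(\infty)=1+e+f$, and $h:=(1-q^2)f$ are given by a row of Table I. In row (a), $q>1$, and in the other rows, $0<q<1$. Moreover, Condition 1 below holds if $\deg Z_1=1$, and Condition 2 or 3 holds if $\deg Z_1=2$:*

1. $e=2t$ *and* $f\le t^2$;
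2. $h=t^2(1+q)^2$ *and* $g=1+2t$;
3. $h=t^2$ *and* $g=(1+t)^2$.

**Table I.** Partial-fraction data of $Z_2$.

| Row | $h$ | $g$ | $e$ |
|---|---|---|---|
| (a) | $2q^2$ | $0$ | $-1-f$ |
| (b) | $2$ | $0$ | $-1-f$ |
| (c) | $\dfrac{(1+q)^2}{2}$ | $\dfrac{1-q}{2(1+q)}$ | $-1-\dfrac{2q}{1-q^2}$ |
| (d) | $2q^4$ | $2(1-q^2)$ | $1-\dfrac{2q^2}{1-q^2}$ |
| (e) | $\dfrac{q^2(1+q)^2}{2}$ | $\dfrac{(q+2)^2(1-q)}{2(1+q)}$ | $1-\dfrac{2q}{1-q^2}$ |

*Proof.* The function $Z_1$ has at most a simple pole at $-1$. Hence $Z_2=Z-Z_1$ has a double pole there, with leading term $(s+1)^{-2}$, and also has every other pole of $Z_1$. Since $\deg Z_2\le3$, its denominator is $D=(s+1)^2(s+q)$ with $q>0$ and $q\ne1$. By Lemma V.1, one may assume that $N_2=L_0\parallel M$.

Write the admittance of $M$ as $Q/(L_0P)$, where $P$ and $Q$ have degree at most two. Then $Z_2=L_0sP/(P+sQ)$, and one can scale $P$ and $Q$ so that $P+sQ=D$. This means that
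$$P=P_2s^2+P_1s+q,\quad Q=s^2+Q_1s+Q_0,\quad P_2+Q_1=q+2,\quad P_1+Q_0=2q+1.$$
The form of the admittance supplies two more relations, which determine $P$ by substitution. The result is listed up to a positive factor as $\tilde P$.

| $M$ | Admittance | Relations | $\tilde P$ |
|---|---|---|---|
| (a) | $\dfrac{s(RCC's+C+C')}{RC's+1}$ | $P_2=0,\ Q_0=0$ | $(2q+1)s+q$ |
| (b) | $\dfrac{LCs^2+RCs+1}{Ls+R}$ | $P_2=0,\ P_1Q_1=q$ | $s+q+2$ |
| (c) | $\dfrac{LCs^2+RCs+1}{RLCs^2+R}$ | $P_1=0,\ P_2Q_0=q$ | $s^2+2q+1$ |
| (d) | $\dfrac{LCs^2+RCs}{RLCs^2+Ls+R}$ | $Q_0=0,\ P_1Q_1=q$ | $2(q+1)^2s^2+(2q+1)^2s+q(2q+1)$ |
| (e) | $\dfrac{LCs^2+1}{RLCs^2+Ls+R}$ | $Q_1=0,\ P_2Q_0=q$ | $(q+2)^2s^2+2(q+1)^2s+q(q+2)$ |

Thus $Z_2=\lambda s\tilde P/D$ with $\lambda>0$, and the leading term at $-1$ gives $\lambda=(1-q)/\tilde P(-1)$. In the five rows, $\tilde P(-1)/(1+q)$ equals $-1,1,2,1,2$, which yields the ranges of $q$. Since $Z_2(0)=0$, its partial-fraction expansion has the form (VI.1). The residue at $-q$ gives $h=(1+q)\tilde P(-q)/\tilde P(-1)$. The value $g$ is $\lambda$ times the coefficient of $s^2$ in $\tilde P$, and $e=g-1-f$. These formulas produce Table I.

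It remains to examine
$$Z_1=t^2+(2t-e)w-\frac{fs}{s+q}.$$
If $\deg Z_1=1$, then $e=2t$, and $Z_1(\infty)\ge0$ gives Condition 1. If $\deg Z_1=2$, then $Z_1(0)=t^2\neq0$ and Lemma V.1 leave only $R\parallel(L+C)$ and $C\parallel(R+L)$. Respectively,
$$Z_1=\frac{t^2(s^2+q)}{(s+1)(s+q)}\qquad\text{or}\qquad Z_1=\frac{t^2q\,(s+1+q)}{(1+q)(s+1)(s+q)}. \tag{VI.2}$$
Equating the residues at $-q$ and the values at $\infty$ gives Condition 2 or Condition 3. ∎

**Lemma VI.2.** *If $\rho>16/3$ in Lemma VI.1, then the row is (e) and $t>0$.*

*Proof.* The hypothesis means that $0<t<3/13$ or $-16/13<t<-1$.

In rows (a) and (b), $g=0$ excludes Conditions 2 and 3. Condition 1 would give $|f|=|1+2t|<2$, whereas $|f|>2$ in both rows.

Consider rows (c)–(e) with $t<0$. Condition 2 fails because $g>0$. Hence $e=2t>-5/2$ or $h=t^2<25/16$. On the other hand, $g\le Z(\infty)=(1+t)^2<1/16$.

- In row (c), this forces $q>7/9$, so $e<-4$ and $h>128/81>25/16$.
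- In rows (d) and (e), $g\ge2(1-q)$ forces $q>31/32$, so $e<-4$ and $h\ge2q^4>7/4$.

Both are contradictions, so $t>0$.

Row (c) is now impossible, because it has $e<0$ and $g<1$. In row (d), use $t<1/4$.

- Condition 1 gives $q^2>1/5$, so $t^2\ge f>1/10$.
- Condition 2 gives $q>1/2$, so $t^2=2q^4/(1+q)^2>1/18$.
- Condition 3 gives $q^2>7/32$, so $t^2=2q^4>1/16$.

Each contradicts $t^2<9/169<1/18$. ∎

## VII. Four-Reactive and Five-Reactive Realizations

In this section, $t=1/(\rho-1)>0$, and $e,f,g,h$ are taken from row (e).

**Lemma VII.1.** *If some $q\in(0,1)$ satisfies Condition 1 (resp. Condition 2 or 3), then $Z$ is realizable as a $(3,4)$-network with four (resp. five) reactive elements. If Condition 1 holds with $f=t^2$, then six elements suffice.*

*Proof.* The function (VI.1) is the impedance of $L_0\parallel(R+(L\parallel C))$ with the positive values
$$L_0=\frac{g}{q+2},\qquad R=g,\qquad L=\frac{(q+2)(1-q^2)}{q},\qquad C=\frac1{1-q^2}.$$
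Under Condition 1, F5 realizes $Z-Z_2=t^2-fs/(s+q)$, and only two elements are needed if $f=t^2$.

Under Condition 2 or 3, let $Z_1$ be the corresponding function in (VI.2). Its network has $R=t^2$, $L=t^2/(1+q)$, and $C=1/(qL)$. The difference $Z-Z_1-Z_2$ has at most a simple pole at $-1$ and no other pole. It vanishes at $0$ and $\infty$, so it is zero. ∎

**Lemma VII.2.** *Conditions 1, 2, and 3 have a solution $q\in(0,1)$ if and only if $3<\rho\le\rho_0$, $\rho=\rho_1$, and $\rho=\rho_2$, respectively. At $\rho=\rho_0$, Condition 1 holds with $f=t^2$. Moreover, $16/3<\rho_0<\min\{\rho_1,\rho_2\}$.*

*Proof.* *Condition 1.* Put $y=1-2t$. The equation $e=2t$ reads $yq^2+2q-y=0$. It has a root $q\in(0,1)$ exactly when $y>0$, that is, when $\rho>3$. Reducing $f=yq(1+q)^2/4$ by this equation gives $f+t=q(1+4t^2)/(2y)$. Hence $f\le t^2$ is equivalent to
$$q\le q_*:=\frac{2t(1+t)y}{1+4t^2},$$
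and so to $yq_*^2+2q_*-y\ge0$. After multiplication by $(1+4t^2)^2/y$, the left side becomes
$$4t^2(1+t)^2y^2+4t(1+t)(1+4t^2)-(1+4t^2)^2=(2t^2-2t+1)\,\varphi(t),$$
where
$$\varphi(t)=8t^4+16t^3+6t^2+2t-1=-t^4\Phi_0(1+1/t).$$
The factor $2t^2-2t+1$ is positive, and $\varphi$ increases from $-1$ on $t>0$. So $\varphi$ has one positive root $t_0=1/(\rho_0-1)$, and $f\le t^2$ holds exactly for $\rho\le\rho_0$, with equality at $\rho_0$. Since $\varphi(3/13)=11/13^4>0$, one has $\rho_0>16/3$.

*Condition 2.* The equation for $h$ gives $q=\sqrt2\,t$. The equation for $g$ then becomes
$$0=(q+2)^2(1-q)-2(1+q)(1+2t)=2(1+t)\bigl(1-3t-\sqrt2\,t(1+t)\bigr),$$
that is, $(\rho-1)(\rho-4)=\sqrt2\,\rho$. Its only root above $1$ is
$$\rho_1=\tfrac12\Bigl(5+\sqrt2+\sqrt{11+10\sqrt2}\Bigr),$$
and this root gives $q<1$. Since $\Phi_1(x)=(x-1)^2(x-4)^2-2x^2$, it is the only root of $\Phi_1$ above $4$.

*Condition 3.* The equation for $h$ gives $q(1+q)=\sqrt2\,t$, so $t<\sqrt2$. Along this curve, $g-(1+t)^2$ changes sign between $q=0$ and $q=1$. Hence Condition 3 has a solution for some $t>0$.

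To identify $t$, put $m=t^2+2t-1$. The equation $1+e+f=(1+t)^2$, with $f=t^2/(1-q^2)$, reads $1-2t-2q+mq^2=0$. Substituting $q^2=\sqrt2\,t-q$ gives
$$(1+t)^2q=1-2t+\sqrt2\,tm .$$
Inserting this into $q(1+q)=\sqrt2\,t$ yields
$$0=(1-2t+\sqrt2\,tm)(2+t^2+\sqrt2\,tm)-\sqrt2\,t(1+t)^4=(t-\sqrt2)(V-\sqrt2\,U),$$
where
$$U=1-2t-4t^3-2t^4,\qquad V=3t-2t^2+8t^3+8t^4+2t^5.$$
On $t>0$, $U$ decreases from $1$ and $V$ increases from $0$. So $V=\sqrt2\,U$ has exactly one positive root $t_2$, and Condition 3 is solvable exactly at $t=t_2$.

Expansion gives $t^{10}\Phi_2(1+1/t)=2U^2-V^2$, and $U,V>0$ for $0<t<1/3$. At $t=0.23$, one has $\sqrt2\,U<0.69<0.70<V$ and $\varphi<0$, so $t_2<0.23<t_0$. Therefore $\rho_2=1+1/t_2$ is the only root of $\Phi_2$ above $4$, and $\rho_0<\rho_2$. Finally, $\rho_0<1+1/0.23<5.4<\rho_1$. ∎

## VIII. Complete Proof of Theorem IV.1

*Sufficiency.* Take $t=1/(\rho-1)$ and write
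$$Z=(w^2+w)+\bigl(t^2+(2t-1)w\bigr). \tag{VIII.1}$$
The first summand is the impedance of $L\parallel(R+C)$ with $R=2$ and $L=C=1$. If $\rho\le3$, then $t\ge1/2$, and the second summand needs at most three elements by F5. Thus six elements suffice, and padding gives a $(3,4)$-network. Lemmas VII.1 and VII.2 supply all the other realizations claimed.

*Necessity.* By duality, a realization may be taken to be a series connection as in Section VI.

Suppose that $Z_1$ has no pole other than $-1$. Then both $Z_1$ and $Z_2=Z-Z_1$ have the form in Lemma V.2. Adding their inequalities (V.1) shows that $Z$ satisfies (V.1), which means that $\rho^2-1\le4\rho$. Hence $\rho\le2+\sqrt5<\rho_0$. The equality $\rho=2+\sqrt5$ requires $\deg Z_1=\deg Z_2=2$, and so at least four reactive elements.

Otherwise, Lemma VI.1 applies, and there are at least $1+3$ reactive elements. Suppose that $\rho>\rho_0$. Then $\rho>16/3$, so Lemma VI.2 leaves only row (e) with $t>0$. By Lemma VII.2, Condition 1 fails, and therefore $\rho\in\{\rho_1,\rho_2\}$. In this case $\deg Z_1=2$, so there are five reactive elements. ∎

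## IX. Realizability with at Most Five Elements

The two basic lemmas also give the preliminary results [2, Theorems IV.1–IV.3], which were deduced there from [3] and [4]. This section is not needed for Theorem IV.1.

**Theorem IX.1.** *A series-parallel realization of (I.1) has at least four elements. Four elements suffice if and only if $\rho=3$. Five elements suffice if and only if $\rho\le3$ or $\rho=2+\sqrt2$.*

*Proof.* *Necessity.* Consider a realization with at most five elements. By Section III, one may assume that $t>0$ and that the network is $N_1+N_2$, where $N_1$ has at most two elements. By F1 and F2, $\deg Z_1\le1$. Hence $Z_2$ has the leading term $(s+1)^{-2}$ at $-1$, and $N_2$ has at least three elements.

If $N_2$ has four elements, then $N_1$ is a resistor. After scaling, Lemma V.2 applies with $(\alpha,\beta,\gamma)=(\rho^2-r,\,2\rho-2r,\,1-r)$ and $0<r\le1$. By (V.2), either $\rho^2+3\le4\rho$ or $\rho^2-2\rho<\rho$. In both cases $\rho\le3$.

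If $N_2$ has three elements, then Lemma V.1 shows that $Z_2$ is $w^2+w$, $w^2-w+\frac12$, or $w^2-3w+2$. The configuration $R\parallel L\parallel C$ is excluded because its coefficient of $w^2$ is negative. By F2, $N_1$ is resistive, $R\parallel L$, or $R\parallel C$. If it is resistive, then $Z-Z_2$ is constant, which forces $t=1/2$ and $\rho=3$. Otherwise, there are five elements and $Z-Z_2$ vanishes at $0$ or $\infty$. This forces $t\in\{\sqrt2-1,\ 1/\sqrt2,\ \sqrt2\}$, so $\rho=2+\sqrt2$ or $\rho<3$.

*Sufficiency.* The decomposition (VIII.1) uses four elements at $t=1/2$. It uses five at $t=\sqrt2-1$, where its second summand is $t^2/(s+1)$. For $t>1/2$, F5 and the identity
$$\frac1{Z-t^2}=\frac1{2t}\left(\frac1s+\frac{w+2t-1}{w+2t}\right)$$
give a five-element realization. ∎
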